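# On the weakest constraint qualifications of Maeda type for locally Lipschitz multiobjective programs in separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local Pareto minimizers of a problem on a Banach space with locally Lipschitz objectives and inequality constraints, strictly differentiable equality constraints, and a set constraint. We introduce two constraint qualifications based on secants of the sublevel sets of the objectives. The first gives Luu's multiplier rule, which involves a weak\* closure, under a strictly weaker hypothesis. The second gives the exact rule, with a positive multiplier for every objective and no closedness assumption. For separable spaces and at least two objectives we prove the converses: these are the weakest such qualifications that depend only on the constraints, the sublevel sets and the residual of the linearized system.

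*2020 Mathematics Subject Classification:* 90C46, 90C29, 49J52.

*Keywords:* constraint qualification, strong Kuhn–Tucker conditions, Pareto minimizer, Clarke's generalized gradient.

## 1. Introduction

A multiplier rule for a multiobjective problem takes account of every objective only when all the objective multipliers are positive. Regular constraints alone do not ensure this at a Pareto minimizer. The qualifications used for the purpose therefore involve the objectives as well, and it is natural to ask how weak they can be.

Maeda [13] treated differentiable problems. For each objective he formed the set $Q_s$ of feasible points at which none of the other objectives has increased. He required the cone $\Gamma$ of critical directions to lie in the closed convex hull of the contingent cone of every $Q_s$. Preda and Chitescu [15] and Giorgi, Jiménez and Novo [6] carried this over to directionally differentiable data.

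Luu [12, Theorem 5.1] treated locally Lipschitz problems in Banach spaces. His qualification (CQII) places $\Gamma$ in the contingent cones themselves. It gives a multiplier rule up to a weak\* closure, and the exact rule when a certain cone is weak\* closed. Qualifications of the same pattern, written with Clarke gradients or convexificators, appear in Li and Zhang [11], Giorgi, Jiménez and Novo [7], and Golestani and Nobakhtian [8]. Burachik and Rizvi [2] and Xiao, Tuyen, Yao and Wen [17] obtain strong conditions from other inclusions by assuming Geoffrion proper efficiency.

The search for a weakest qualification goes back to Gould and Tolle [9]. Haeser and Ramos [10] and Stein and Volk [16] pursue it for smooth multiobjective problems, with the constraints fixed and the objectives arbitrary. Conditions of Maeda's kind call for a different converse, since they retain some information about the objectives.

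Our aim is to find the weakest conditions of this kind. We say that a condition is *of Maeda type* if it depends only on the constraints, the feasible sublevel sets of the objectives, and the residual $p$ of the linearized system, whose zero set is $\Gamma$. Both (CQII) and Luu's closedness assumption are of this type. Continuing his numbering, we introduce conditions (CQIII) and (CQIV) and prove the following.

- In every Banach space, (CQIII) gives the conclusion of [12, Theorem 5.1], and (CQIV) gives the exact rule with a bound on the multipliers. In particular, the inclusion of the whole cone $\Gamma$ can be replaced by a test on one tangent vector for each objective. A convexified form for strictly differentiable objectives contains Maeda's theorem.
- In a separable space, with at least two objectives, neither condition can be weakened among conditions of Maeda type for locally Lipschitz problems. If one of them fails, the corresponding rule fails for another problem with the same constraints, sublevel sets and residual.

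Section 2 fixes the notation. Section 3 introduces the two qualifications and compares them with earlier ones. Section 4 proves a separation theorem for Lipschitz functions, on which the converse rests. Section 5 contains the optimality conditions and their converses.

## 2. Preliminaries

Let $X$ be a real Banach space and $C\subset X$ a closed set. Let $L=\{1,\dots,r\}$, and let $I,J$ be finite index sets. We consider

$$
\text{(MP)}\qquad \min\ (f_1(x),\dots,f_r(x))\quad\text{subject to}\quad g_i(x)\le0\ (i\in I),\quad h_j(x)=0\ (j\in J),\quad x\in C,
$$

where all functions are locally Lipschitz on $X$. Let $M$ be the feasible set, fix $\bar x\in M$, and put $I(\bar x)=\{i\in I:g_i(\bar x)=0\}$.

We write $\varphi^0(\bar x;\cdot)$ and $\partial\varphi(\bar x)$ for Clarke's directional derivative and generalized gradient. A locally Lipschitz $\varphi$ is strictly differentiable at $\bar x$ exactly when $\partial\varphi(\bar x)$ is a singleton [3, Proposition 2.2.4]. We assume that each $h_j$ is strictly differentiable at $\bar x$, which covers the setting of [12, Section 5]. A nonsmooth equality can be entered as two inequalities.

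The distance function of a set $E$ is $d_E$, its contingent cone at $\bar x$ is $K(E;\bar x)$, and its polar cone is $E^0$. Throughout, $T$ is a fixed nonempty closed convex subcone of $K(C;\bar x)$. Define the closed sets

$$
M_s=\{x\in M:f_s(x)\le f_s(\bar x)\},\qquad Q_s=M\cap\bigcap_{k\ne s}M_k,\qquad Q=\bigcap_{k\in L}M_k .
$$

Thus $\bar x$ is a local Pareto minimizer if and only if $f=f(\bar x)$ on $Q$ near $\bar x$.

The *residual* of the linearized system is the nonnegative continuous sublinear function

$$
p(v)=\max\big\{f_k^0(\bar x;v)\ (k\in L),\ \ g_i^0(\bar x;v)\ (i\in I(\bar x)),\ \ |\langle\nabla h_j(\bar x),v\rangle|\ (j\in J),\ \ d_T(v)\big\}.
$$

The critical cone is $\Gamma=\{v:p(v)=0\}$.

For a continuous sublinear $q$, put $\partial q=\{\xi\in X^*:\xi\le q\}$. The weak\* compact set $D=\partial p$ is the convex hull of the sets $\partial f_k(\bar x)$, $\partial g_i(\bar x)$ $(i\in I(\bar x))$, $\{\pm\nabla h_j(\bar x)\}$ and $\{\zeta\in T^0:\|\zeta\|\le1\}$. Let $B=\bigcup_{\kappa\ge0}\kappa D$. By the bipolar theorem, its weak\* closure is $\overline B=\Gamma^0$. In [12], $\Gamma$ and $B$ are denoted by $C_T(Q;\bar x)$ and $B_T(\bar x)$.

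We study two multiplier rules. The first is

$$
\Big(-\sum_{k\in L}\partial f_k(\bar x)\Big)\cap\overline B\neq\emptyset. \tag{2.1}
$$

The second, the exact rule, asks for $\tau_k>0$, $\lambda_i\ge0$ and $\mu_j\in\mathbb R$ with

$$
0\in\sum_{k\in L}\tau_k\partial f_k(\bar x)+\sum_{i\in I(\bar x)}\lambda_i\partial g_i(\bar x)+\sum_{j\in J}\mu_j\nabla h_j(\bar x)+T^0. \tag{2.2}
$$

Since $\Gamma$ is a closed convex cone, Luu's condition (CQII) amounts to $\Gamma\subset\bigcap_sK(Q_s;\bar x)$. Maeda's condition is

$$
\Gamma\subset\bigcap_{s\in L}\overline{\operatorname{co}}\,K(Q_s;\bar x). \tag{2.3}
$$

**Lemma 2.1.**

(a) *A continuous sublinear $q$ is nonnegative on $\Gamma$ if and only if $0\in\partial q+\overline B$. For $\kappa\ge0$, one has $q+\kappa p\ge0$ if and only if $0\in\partial q+\kappa D$.*

(b) *Rule (2.1) holds if and only if $f_s^0(\bar x;\cdot)\ge0$ on $\Gamma$ for every $s$.*

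(c) *Rule (2.2) holds if and only if for every $s$ there is $\kappa\ge0$ with $f_s^0(\bar x;\cdot)+\kappa p\ge0$.*

*Proof.* (a) Both sums are convex and weak\* closed, so each contains $0$ exactly when its support function is nonnegative. The first support function equals $q$ on $\Gamma$ and $+\infty$ elsewhere. The second is $q+\kappa p$.

(b) By (a), rule (2.1) means that $\sum_kf_k^0(\bar x;\cdot)\ge0$ on $\Gamma$. Each summand is nonpositive there, which gives the assertion.

(c) Dividing (2.2) by $\tau_s$ gives $0\in\partial f_s(\bar x)+B$. Conversely, adding these inclusions over $s$ gives (2.2), because $\partial f_k(\bar x)+\tau\partial f_k(\bar x)=(1+\tau)\partial f_k(\bar x)$ for $\tau\ge0$. Now apply (a). □

For sets $A,Z\subset X$ containing $\bar x$, define the *secant function* of $(A,Z)$ by

$$
\sigma(w)=\liminf_{y\to\bar x,\ y\in Z,\ t\downarrow0}\frac{d_A(y+tw)}{t},
$$

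where $y=\bar x$ is allowed. It is positively homogeneous and 1-Lipschitz, and $0\le\sigma(w)\le\|w\|$. Its zeros are the limits of quotients $(a_n-y_n)/t_n$ with $a_n\in A$, $Z\ni y_n\to\bar x$ and $t_n\downarrow0$. For $A=Z$ they form Bouligand's paratingent cone.

**Lemma 2.2.** *Suppose that, near $\bar x$, the function $\varphi$ is $\beta$-Lipschitz, nonnegative on $A$ and nonpositive on $Z$. Then $\varphi^0(\bar x;\cdot)\ge-\beta\sigma$.*

*Proof.* Fix $w$. For $y\in Z$ near $\bar x$ and small $t>0$, choose $a\in A$ with $\|y+tw-a\|\le d_A(y+tw)+t^2$. Then $a$ is near $\bar x$, so $\varphi(a)\ge0\ge\varphi(y)$. Hence

$$
\varphi(y+tw)-\varphi(y)\ge-\beta\big(d_A(y+tw)+t^2\big).
$$

Divide by $t$ and take the upper limit along a sequence realizing $\sigma(w)$. □

## 3. The constraint qualifications (CQIII) and (CQIV)

For $s\in L$, put $A_s=Q\cup(M\setminus M_s)$. Then $Q_s\subset A_s$ and $A_s\cap M_s=Q$. Let $\sigma_s$ be the secant function of $(A_s,M_s)$, and let $S_s=\{w:\sigma_s(w)=0\}$. Taking $y=\bar x$ shows that

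$$
K(Q_s;\bar x)\subset S_s. \tag{3.1}
$$

Define

$$
\delta_s(v)=\inf_{w\in X}\{\sigma_s(w)+p(w-v)\}.
$$

This function is positively homogeneous, and $0\le\delta_s(v)\le\min\{\sigma_s(v),p(-v)\}$. The two qualifications at $\bar x$ are as follows.

**(CQIII)** $\delta_s(v)=0$ for all $s\in L$ and $v\in\Gamma$.

**(CQIV)** There is $\kappa\ge0$ such that $\delta_s(v)\le\kappa p(v)$ for all $s\in L$ and $v\in X$.

Both depend only on $M,M_1,\dots,M_r$ and $p$, and (CQIV) implies (CQIII). For differentiable objectives we shall also use the greatest sublinear minorant of $\delta_s$,

$$
\hat\delta_s(v)=\inf\{\delta_s(v_1)+\dots+\delta_s(v_n):n\ge1,\ v_1+\dots+v_n=v\}.
$$

It is continuous, since $0\le\hat\delta_s\le\|\cdot\|$.

Call a continuous sublinear function $q$ *$s$-admissible* if $-\sigma_s\le q\le p$. These functions give a dual description of the qualifications.

**Proposition 3.1.** *Fix $s\in L$.*

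(a) *Every $s$-admissible $q$ satisfies $q\ge-\delta_s$. For each $v$ there is an $s$-admissible $q_v$ with $q_v(v)=-\delta_s(v)$.*

(b) *The function $\delta_s$ vanishes on $\Gamma$ if and only if every $s$-admissible $q$ is nonnegative on $\Gamma$.*

(c) *One has $\delta_s\le\kappa p$ for some $\kappa\ge 0$ if and only if every $s$-admissible $q$ satisfies $q+\kappa_qp\ge0$ for some $\kappa_q\ge0$.*

*The same statements hold with $\hat\delta_s$ in place of $\delta_s$ if only linear admissible functions are considered.*

*Proof.* (a) If $q$ is admissible, then for every $w$,

$$
q(v)\ge q(w)-q(w-v)\ge-\sigma_s(w)-p(w-v).
$$

Hence $q\ge-\delta_s$. Given $v$, put

$$
q_v(x)=\inf_{\alpha\ge0}\{p(x-\alpha v)-\alpha\delta_s(v)\}.
$$

Since $\alpha\delta_s(v)=\delta_s(\alpha v)\le\sigma_s(x)+p(x-\alpha v)$, we have $q_v\ge-\sigma_s$. The expression in braces is jointly sublinear in $(x,\alpha)$, so $q_v$ is sublinear. The choices $\alpha=0$ and $\alpha=1$ give $q_v\le p$ and $q_v(v)\le-\delta_s(v)$. This proves (a), and (b) follows.

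(c) The "only if" part follows from (a). For the converse we use condensation of singularities. If no $\kappa$ exists, choose $v_n$ with $\delta_s(v_n)>4^np(v_n)$. The function $q=\sum_{n\ge1}2^{-n}q_{v_n}$ is admissible, and

$$
q(v_n)\le-2^{-n}\delta_s(v_n)+p(v_n)<(1-2^n)p(v_n).
$$

Thus, for every $\kappa\ge0$, we have $q(v_n)+\kappa p(v_n)<0$ for large $n$.

Finally, a linear admissible $q$ satisfies $-q\le\delta_s$, hence $-q\le\hat\delta_s$. Given $v$, the Hahn–Banach theorem provides $\eta\in X^*$ with $\eta\le\hat\delta_s$ and $\eta(v)=\hat\delta_s(v)$. Then $\eta(x)\le\min\{\sigma_s(x),p(-x)\}$, so $q_v=-\eta$ is admissible. With these $q_v$, the proofs of (b) and (c) apply unchanged. □

A point $w\in\Gamma$ belongs to the *quasi relative interior* $\operatorname{qri}\Gamma$ if $\operatorname{cl}(\Gamma-\mathbb R_+w)$ is a linear subspace. This set is the relative interior in finite dimensions, and it is nonempty when $X$ is separable [1].

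The next theorem compares the new qualifications with earlier ones and gives ways to check them.

**Theorem 3.2.**

(a) *(CQIII) holds if*

$$
\Gamma\subset\operatorname{cl}(S_s-\Gamma)\quad\text{for every }s\in L. \tag{3.2}
$$

*In particular, it holds under (CQII), and it holds if each $K(Q_s;\bar x)$ contains one point of $\operatorname{qri}\Gamma$.*

(b) *If (CQIII) holds and $B$ is weak\* closed, then (CQIV) holds.*

(c) *(CQIV) holds if for each $s$ there is $w\in S_s\cap\Gamma$ such that $\{\xi\in B:\langle\xi,w\rangle=0\}$ is a linear subspace.*

(d) *(CQIV) holds if there is $c>0$ such that $d_{Q_s}\le c\,\Phi_s$ near $\bar x$ for every $s$, where*

$$
\Phi_s(x)=\max\{f_k(x)-f_k(\bar x)\ (k\ne s),\ \ g_i(x)\ (i\in I(\bar x)),\ \ |h_j(x)|\ (j\in J),\ \ d_C(x)\}.
$$

(e) *Maeda's condition (2.3) implies that every $\hat\delta_s$ vanishes on $\Gamma$.*

*Proof.* (a) For $w\in S_s$ and $u\in\Gamma$,

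$$
\delta_s(v)\le\sigma_s(v+u)\le\|v-(w-u)\|.
$$

So (3.2) implies (CQIII). By (3.1), (CQII) implies (3.2). If $w\in K(Q_s;\bar x)\cap\operatorname{qri}\Gamma$, the subspace $\operatorname{cl}(\Gamma-\mathbb R_+w)$ contains $-\Gamma$. Hence $\Gamma\subset\operatorname{cl}(\mathbb R_+w-\Gamma)\subset\operatorname{cl}(S_s-\Gamma)$.

(b) Every admissible $q$ is nonnegative on $\Gamma$, so $0\in\partial q+\overline B=\partial q+B$. Apply Lemma 2.1(a) and Proposition 3.1(c).

(c) An $s$-admissible $q$ satisfies $q(w)=0$, so there is $\xi\in\partial q$ with $\langle\xi,w\rangle=0$. Since $\partial q\subset D\subset B$, the hypothesis gives $-\xi\in B$. Thus $0\in\partial q+B$, and we conclude as in (b).

(d) Let $v\in X$ and $u\in T$. Choose $t_n\downarrow0$ with $d_C(\bar x+t_nu)=o(t_n)$. Then

$$
\sigma_s(v)\le c\limsup_n\frac{\Phi_s(\bar x+t_nv)}{t_n}\le c\max\{p(v),\|v-u\|\}.
$$

Taking the infimum over $u$ gives $\delta_s\le\sigma_s\le cp$.

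(e) The zero set of $\hat\delta_s$ is a closed convex cone containing $K(Q_s;\bar x)$. □

**Example 3.3.** Let $X=C=T=\mathbb R^3$, $\bar x=0$ and $f(x)=(x_3,-x_3)$. Every feasible point is a Pareto minimizer. Condition (CQIV) holds for each of the following systems of inequality constraints.

(a) *One tangent vector suffices.* Let $g(x)=(-x_1,-x_2,(x_1-x_2)^2)$. Then $\Gamma=\mathbb R^2_+\times\{0\}$ and $B=\mathbb R^2_-\times\mathbb R$. The cones $K(Q_s;0)$ lie in the plane $v_1=v_2$, so (CQII) and (2.3) fail. Theorem 3.2(c) applies with $w=(1,1,0)$.

(b) *Secants give more than tangents.* Let $g(x)=(-x_1,-x_2,x_1^3-x_2^6)$. The cone $\Gamma$ is as in (a), and $Q=H\times\{0\}$ with $H=\{x_2\ge0,\ 0\le x_1\le x_2^2\}$. The cones $K(Q_s;0)$ lie in the plane $v_1=0$. Hence even $\overline{\operatorname{co}}(K(Q_s;0)-\Gamma)$ misses the critical direction $(1,0,0)$. However, interior points of $H$ accumulate at the origin, so $\sigma_s(w)\le|w_3|\le p(w)$. The error bound in Theorem 3.2(d) fails at the points $(t,0,0)$ as $t\downarrow0$.

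(c) *The cone $B$ need not be closed.* Let $g(x)=\sqrt{x_1^2+x_2^2}-x_1$. Then $B=\{\xi:\xi_1<0\}\cup\{\xi:\xi_1=\xi_2=0\}$. Theorem 3.2(c) applies with $w=(1,0,0)$.

## 4. Lipschitz functions with prescribed signs

In this section we prove a converse of Lemma 2.2. A related result of Czarnecki and Gudovich [4] represents a single epi-Lipschitzian set as a sublevel set. Here two sets are separated, without any regularity assumption and with a prescribed bound on the Clarke derivative. The construction uses infimal formulas of McShane's kind [14], joined by the standard device of logarithmic cut-offs.

**Theorem 4.1.** *Let $X$ be separable, let $\bar x\in A\cap Z$ with $Z$ closed, and let $\sigma$ be the secant function of $(A,Z)$. For a continuous sublinear $q$, the following are equivalent.*

(i) *$q\ge-\beta\sigma$ for some $\beta>0$.*

(ii) *There is a locally Lipschitz $\varphi:X\to\mathbb R$ such that $\varphi^0(\bar x;\cdot)\le q$ and*

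$$
\varphi\le0\text{ on }Z,\qquad\varphi\ge0\text{ on }A,\qquad\varphi>0\text{ on }A\setminus Z. \tag{4.1}
$$

*Proof.* Lemma 2.2 shows that (ii) implies (i). Assume (i), and take $\bar x=0$. Let $\beta_0$ be a Lipschitz constant of $q$, and enlarge $\beta$ so that $\beta>\beta_0$.

*Step 1: a uniform estimate on short secants.* Choose finite-dimensional subspaces $F_1\subset F_2\subset\cdots$ with dense union, and put

$$
q_n(x)=\inf_{u\in F_n}\{q(u)+\beta\|x-u\|\}.
$$

These functions are sublinear and satisfy

$$
q\le q_{n+1}\le q_n\le\beta\|\cdot\|,\qquad q_n\le q+(\beta+\beta_0)d_{F_n}.
$$

Thus $q_n\downarrow q$ pointwise. We claim that for each $n$ there is $\rho_n>0$ such that

$$
q_n(a-y)\ge-\tfrac1n\|a-y\|\qquad(a\in A,\ y\in Z,\ \|a\|,\|y\|\le\rho_n). \tag{4.2}
$$

Otherwise the inequality fails along sequences $A\ni a_i\to0$ and $Z\ni y_i\to0$. Put $t_i=\|a_i-y_i\|>0$ and $w_i=(a_i-y_i)/t_i$. There are $u_i\in F_n$ with

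$$
q(u_i)+\beta\|w_i-u_i\|<-1/n .
$$

The left side is at least $(\beta-\beta_0)\|u_i\|-\beta$. So $(u_i)$ is bounded, and we may assume that $u_i\to u\in F_n$. Since $d_A(y_i+t_iu)\le t_i\|w_i-u\|$, we have $\sigma(u)\le\liminf_i\|w_i-u_i\|$. Consequently $q(u)+\beta\sigma(u)\le-1/n$, contrary to (i).

This proves (4.2). By decreasing the radii, we arrange that $\rho_{n+1}\le e^{-n}\rho_n$.

*Step 2: separation in each ball.* Put $\varphi_0=d_Z$, and for $n\ge1$ put

$$
\varphi_n(x)=\inf\big\{q_n(x-y)+\tfrac2n\|x-y\|:\ y\in Z,\ \|y\|\le\rho_n\big\}.
$$

This infimum is finite, and sublinearity gives

$$
\varphi_n(x+z)-\varphi_n(x)\le q_n(z)+\tfrac2n\|z\|\qquad(x,z\in X,\ n\ge1). \tag{4.3}
$$

Let $\|x\|\le\rho_n$. If $x\in Z$, the choice $y=x$ gives $\varphi_n(x)\le0$. If $x\in A$, then (4.2) gives $\varphi_n(x)\ge d_Z(x)/n$. As $Z$ is closed, $\varphi_n$ satisfies (4.1) in this ball. The function $\varphi_0$ satisfies (4.1) everywhere. In particular, each $\varphi_n$ vanishes at $0$. Each is also $(\beta+2)$-Lipschitz, so

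$$
|\varphi_n(x)|\le(\beta+2)\|x\|. \tag{4.4}
$$

*Step 3: joining the functions.* For $x\neq0$, let $\theta_n(x)$ be the number

$$
\frac{\log(\rho_n/\|x\|)}{\log(\rho_n/\rho_{n+1})}
$$

truncated to $[0,1]$. Set $\varphi(0)=0$ and

$$
\varphi=\varphi_0+\sum_{n\ge1}\theta_n(\varphi_n-\varphi_{n-1})\quad\text{on }X\setminus\{0\}.
$$

The sum is locally finite, so $\varphi$ is locally Lipschitz away from $0$. For $\|x\|\ge\rho_1$ it equals $\varphi_0$. On the shell $R_n=\{\rho_{n+1}\le\|x\|\le\rho_n\}$ it equals $(1-\theta_n)\varphi_{n-1}+\theta_n\varphi_n$. Convex combinations preserve (4.1), so $\varphi$ satisfies (4.1) on $X$. By (4.4), it is continuous at $0$.

*Step 4: the Clarke derivative.* Fix $N\ge1$, $z\in X$, and $x$ with $0<\|x\|<\rho_{N+1}$. Choose $t_i\downarrow0$ realizing the upper Dini derivative $\overline D\varphi(x;z)$. After passing to a subsequence, the points $x_i=x+t_iz$ lie in one shell $R_m$. This shell contains $x$, so $m\ge N+1$. We have

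$$
\begin{aligned}
\varphi(x_i)-\varphi(x)={}&(1-\theta_m(x_i))\big(\varphi_{m-1}(x_i)-\varphi_{m-1}(x)\big)+\theta_m(x_i)\big(\varphi_m(x_i)-\varphi_m(x)\big)\\
&+\big(\theta_m(x_i)-\theta_m(x)\big)\big(\varphi_m(x)-\varphi_{m-1}(x)\big).
\end{aligned}
$$

Since $\log(\rho_m/\rho_{m+1})\ge m$,

$$
\limsup_i\frac{|\theta_m(x_i)-\theta_m(x)|}{t_i}\le\frac{\|z\|}{m\|x\|}.
$$

Together with (4.3) and (4.4), this yields

$$
\overline D\varphi(x;z)\le q_N(z)+\frac{2\beta+6}{N}\|z\| .
$$

The function $\varphi$ is continuous, and a segment passes through $0$ at most once. The mean value inequality for Dini derivatives therefore gives

$$
\varphi(x+z)-\varphi(x)\le q_N(z)+\frac{2\beta+6}{N}\|z\|\qquad(\|x\|,\|x+z\|<\rho_{N+1}).
$$

Hence $\varphi$ is Lipschitz near $0$, and $\varphi^0(0;z)$ is bounded by the right side. Letting $N\to\infty$ gives $\varphi^0(0;z)\le q(z)$. □

**Remark 4.2.** Separability cannot be omitted from Theorem 4.1. Take $X=\mathbb R\times\ell_\infty$ with the maximum norm, $\bar x=0$, and

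$$
Z=\{0\},\qquad A=\{0\}\cup\{n^{-1}(1,e_n):n\ge1\},\qquad q(\alpha,u)=-\alpha .
$$

Suppose that $\sigma(\alpha,u)<c$. Either $\alpha<c$, or there are $\gamma_i>0$ and $n_i\to\infty$ with $\|(\alpha,u)-\gamma_i(1,e_{n_i})\|<c$. In the second case, two distinct indices $n_i,n_j$ give $\gamma_i<2c$, so $\alpha<3c$. Thus $q\ge-3\sigma$.

If $\varphi$ satisfied (ii), then $\partial\varphi(0)=\{q\}$. Lebourg's mean value theorem and the closedness of the generalized gradient [3, Theorem 2.3.7 and Proposition 2.1.5] would give $\xi_n\to q$ weak\* with $\langle\xi_n,(1,e_n)\rangle>0$. Phillips's lemma states that $\sum_m|\langle\eta_n,e_m\rangle|\to0$ for every weak\* null sequence $(\eta_n)$ in $\ell_\infty^*$ [5, Chapter VII]. It forces $\langle\xi_n,(1,e_n)\rangle\to-1$, a contradiction.

The next lemma will keep the residual unchanged when an objective is replaced.

**Lemma 4.3.** *Let $E\subset Z$ be closed subsets of $X$ with $\bar x\in E\setminus\operatorname{int}E$, and let $p$ be any nonnegative continuous sublinear function. There is a locally Lipschitz $\psi$ such that*

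$$
\{\psi\le0\}=Z,\qquad\psi=0\text{ on }E,\qquad\psi^0(\bar x;\cdot)=p .
$$

*Proof.* If $\bar x\notin\operatorname{int}Z$, put $G=X\setminus Z$ and $\varepsilon=1$. Otherwise put $G=(\operatorname{int}Z)\setminus E$ and $\varepsilon=-1$. In both cases $G$ is open and $\bar x\in(\operatorname{cl}G)\setminus G$. Choose pairwise disjoint closed balls in $G$, with centers $x_n\to\bar x$ and positive radii $\gamma_n\to0$. Define

$$
b_n(x)=\min\big\{p(\varepsilon(x-x_n)),\ n^{-1}(\gamma_n-\|x-x_n\|)^+\big\},\qquad b=\varepsilon\sup_nb_n,\qquad\psi=d_Z^2+b .
$$

The function $b$ vanishes outside $G$, and $\varepsilon b\ge0$. This gives the first two assertions.

For either sign,

$$
\varepsilon b_n(x+z)-\varepsilon b_n(x)\le\max\{p(z),\|z\|/n\}.
$$

Common bounds on increments pass to suprema and infima, so $b$ is Lipschitz. For each $N$, the functions $b_1,\dots,b_N$ vanish near $\bar x$. It follows that $b^0(\bar x;\cdot)\le p$.

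Near $x_n$ we have $b(x)=\varepsilon p(\varepsilon(x-x_n))$. For small $t>0$ this gives $b(x_n+tz)-b(x_n)=tp(z)$ if $\varepsilon=1$, and $b(x_n)-b(x_n-tz)=tp(z)$ if $\varepsilon=-1$. Hence $b^0(\bar x;\cdot)=p$. Finally, $d_Z^2$ is $2\rho$-Lipschitz on the ball of radius $\rho$ about $\bar x$, so adding it does not change the Clarke derivative at $\bar x$. □

## 5. Optimality conditions

We first derive the multiplier rules. Separability is not needed here.

**Theorem 5.1.** *Let $\bar x$ be a local Pareto minimizer of (MP), and let $\beta\ge1$ be a Lipschitz constant for $f_1,\dots,f_r$ near $\bar x$.*

(a) *If (CQIII) holds, then (2.1) holds.*

(b) *If (CQIV) holds with constant $\kappa$, then (2.2) holds with multipliers satisfying*

$$
\tau_k\ge1\quad(k\in L),\qquad\sum_{k\in L}(\tau_k-1)+\sum_{i\in I(\bar x)}\lambda_i+\sum_{j\in J}|\mu_j|\le r\beta\kappa .
$$

*In both parts, $\delta_s$ may be replaced by $\hat\delta_s$ for every $s$ such that $f_s$ is strictly differentiable at $\bar x$.*

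*Proof.* The function $f_s-f_s(\bar x)$ is nonpositive on $M_s$ and positive on $M\setminus M_s$. By Pareto minimality it vanishes on $Q$ near $\bar x$. It is therefore nonnegative on $A_s$ near $\bar x$. By Lemma 2.2 and the definition of $p$, the function $\beta^{-1}f_s^0(\bar x;\cdot)$ is $s$-admissible. Proposition 3.1 gives

$$
f_s^0(\bar x;\cdot)\ge-\beta\delta_s ,
$$

and the same inequality with $\hat\delta_s$ when $f_s^0(\bar x;\cdot)$ is linear. Part (a) now follows from Lemma 2.1(b).

In case (b), Lemma 2.1(a) gives $0\in\partial f_s(\bar x)+\beta\kappa D$ for every $s$. Adding these inclusions, we obtain

$$
0\in\sum_{s\in L}\partial f_s(\bar x)+r\beta\kappa D .
$$

The description of $D$ as a convex hull yields (2.2) and the stated bound. □

By Theorem 3.2(a),(b), this result contains Theorem 5.1 and Corollaries 5.2 and 5.3 of [12]. For continuously differentiable data on $\mathbb R^n$ with $C=T=\mathbb R^n$, the cone $B$ is finitely generated, hence closed. Theorem 3.2(e) then recovers Maeda's multiplier theorem [13]. Example 3.3 shows that these extensions are strict.

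For the converse, call a locally Lipschitz map $\tilde f:X\to\mathbb R^r$ a *companion* of $f$ if, with the constraints and $T$ unchanged, it has $\bar x$ as a local Pareto minimizer and gives the same sets $M_1,\dots,M_r$ and the same residual $p$. It then also gives the same $Q_s$, $\Gamma$ and $B$.

**Theorem 5.2.** *Let $X$ be separable, let $r\ge2$, and let $\bar x$ be a local Pareto minimizer of (MP).*

(a) *(CQIII) holds if and only if every companion of $f$ satisfies (2.1).*

(b) *(CQIV) holds if and only if every companion of $f$ satisfies (2.2).*

*If the relevant condition fails for an index $s$ even with $\hat\delta_s$ in place of $\delta_s$, the companion violating the rule can be chosen with $\tilde f_s$ strictly differentiable at $\bar x$.*

*Proof.* All companions have the same functions $\delta_s$ and $p$. The "only if" statements therefore follow from Theorem 5.1.

Suppose that one of the conditions fails for the index $s$. Proposition 3.1 provides an $s$-admissible $q$ with the following property:

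- in case (a), $q$ is negative at some point of $\Gamma$;
- in case (b), $q+\kappa p$ takes a negative value for every $\kappa\ge0$.

Apply Theorem 4.1 with $A=A_s$ and $Z=M_s$. We obtain a locally Lipschitz $\varphi$ such that

$$
\{x\in M:\varphi(x)\le0\}=M_s,\qquad\varphi=0\text{ on }Q,\qquad\varphi^0(\bar x;\cdot)\le q\le p .
$$

The point $\bar x$ is not interior to $Q$. Otherwise $\sigma_s$, and hence $\delta_s$, would vanish identically. Choose $k\ne s$, and let $\psi$ be given by Lemma 4.3 with $E=Q$ and $Z=M_k$. Put

$$
\tilde f_s=\varphi,\qquad\tilde f_k=\psi,\qquad\tilde f_l=f_l\quad(l\ne s,k).
$$

The sets $M_1,\dots,M_r$ are unchanged. Every component of $\tilde f$ is constant on $Q$ near $\bar x$, so $\bar x$ remains a local Pareto minimizer. Every term in the maximum defining the new residual is at most $p$, and the term $\psi^0(\bar x;\cdot)$ equals $p$. Thus $\tilde f$ is a companion.

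Since $\tilde f_s^0(\bar x;\cdot)\le q$, Lemma 2.1 shows that $\tilde f$ violates (2.1) in case (a) and (2.2) in case (b).

If the condition fails with $\hat\delta_s$, then $q$ can be chosen linear. A sublinear function dominated by a linear one equals it, so $\partial\varphi(\bar x)=\{q\}$. □

Now take any condition of Maeda type that guarantees (2.1) at local Pareto minimizers of locally Lipschitz problems. If it holds for $f$, it holds for all companions of $f$. Under the assumptions of Theorem 5.2, it must therefore imply (CQIII). In the same way, any such condition guaranteeing (2.2) implies (CQIV).

This optimality concerns the Clarke rules (2.1) and (2.2) in the locally Lipschitz class. The function $\psi$ is in general nonsmooth, so we make no such claim for the class of entirely smooth problems.

**Example 5.3.** The two qualifications are different. Let $X=C=T=\mathbb R^2$ with the Euclidean norm, with no constraints, and take $\bar x=0$ and $f(x)=(x_2,\|x\|-x_1)$. Then $Q=\Gamma=\mathbb R_+\times\{0\}$ and $f=0$ on $Q$. So $0$ is a Pareto minimizer, and (CQII) and (CQIII) hold. The only element of $\partial f_2(0)$ with first coordinate zero is $0$. Hence (2.2) fails, and so does (CQIV).

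The conditions of Maeda and Luu use only the zero set $\Gamma$ of $p$. Our last result gives the weakest condition for (2.1) in that format.

**Corollary 5.4.** *Under the assumptions of Theorem 5.2, the following are equivalent.*

(i) *Rule (2.1) holds for every locally Lipschitz objective map which, with the constraints and $T$ unchanged, has $\bar x$ as a local Pareto minimizer and gives the same sets $M_1,\dots,M_r$ and the same cone $\Gamma$.*

(ii) *$\inf_{u\in\Gamma}\sigma_s(v+u)=0$ for all $s\in L$ and $v\in\Gamma$.*

*If $X$ is finite-dimensional, they are also equivalent to (3.2).*

*Proof.* For every objective map as in (i), condition (ii) implies (CQIII). So (ii) implies (i) by Theorem 5.1.

Suppose that (ii) fails at $s$ and $v$. Let $c\ge1$ be a Lipschitz constant of $p$, and put $p^*=c\,d_\Gamma$. Then $p^*\ge p$, and its zero set is $\Gamma$. Since $\sigma_s$ is 1-Lipschitz,

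$$
\inf_w\{\sigma_s(w)+p^*(w-v)\}\ge\inf_{u\in\Gamma}\sigma_s(v+u)>0 .
$$

The proof of Proposition 3.1(a), with $p^*$ in place of $p$, gives a continuous sublinear $q$ with $-\sigma_s\le q\le p^*$ and $q(v)<0$. Repeat the construction in Theorem 5.2 with this $q$, applying Lemma 4.3 to $p^*$. The resulting objective map has residual $p^*$, belongs to the class in (i), and violates (2.1).

It remains to treat finite dimensions. We always have $\sigma_s\le d_{S_s}$. Given $w$, choose $a_n\in A_s$, $M_s\ni y_n\to\bar x$ and $t_n\downarrow0$ with $\|w-(a_n-y_n)/t_n\|\to\sigma_s(w)$. The quotients are bounded, and any cluster point lies in $S_s$. Hence $\sigma_s=d_{S_s}$. The infimum in (ii) is then the distance from $v$ to $S_s-\Gamma$, so (ii) is (3.2). □
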